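\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\M}{\mathfrak{M}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\osc}{osc}

\title{On strong comparison and unique continuation for pairs of solutions of the planar anisotropic $p$-Laplace equation with rough coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the homogeneous anisotropic $p$-Laplace equation in a plane domain, with a symmetric, uniformly elliptic and merely measurable matrix of anisotropy. For $4/3\le p\le 4$ we prove that two solutions are identical if they are ordered and touch at a point, or if they agree on an open set. For every other $p\in(1,\infty)$ we construct a matrix for which both assertions fail. If the matrix also has locally bounded variation, as is usually required of controls in coefficients, both assertions hold for all $1<p<\infty$. In the two positive cases we also obtain a theorem of Rad\'o--Kneser--Choquet type.
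\end{abstract}

\section{Introduction}

Our purpose is to decide when the degeneracy of the anisotropic $p$-Laplacian allows two different solutions to stick together. We deal with the equation
\begin{equation}\label{eq}
-\dv\big((A(x)\nabla y,\nabla y)^{\frac{p-2}{2}}A(x)\nabla y\big)=0\quad\text{in }\Omega,
\end{equation}
where $\Omega\subset\R^2$ is a domain, $1<p<\infty$, and $A$ is symmetric, measurable and uniformly elliptic. For two solutions $y_1,y_2$ we ask whether the strong comparison principle and the unique continuation property hold:
\begin{itemize}
\item[(SC)] if $y_1\le y_2$ in $\Omega$, with equality at one point, then $y_1\equiv y_2$;
\item[(UC)] if $y_1=y_2$ on a nonempty open set, then $y_1\equiv y_2$.
\end{itemize}

The question is suggested by the work of Durante, Kupenko and Manzo \cite{DKM}, where $A$ is the control in a system that couples this operator with a Hammerstein equation. They bound the total variation of $A^{1/2}$ to gain compactness. They also regularize the operator, because its degeneracy obstructs linearization. Indeed, the difference of two solutions satisfies a linear equation whose ellipticity is of order $(|\nabla y_1|+|\nabla y_2|)^{p-2}$, and for discontinuous $A$ little is known about this weight. Properties (SC) and (UC) are the basic tests of whether that linear equation still behaves like an elliptic one.

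For $p=2$ both properties hold in the plane with measurable coefficients (see \cite{AM,AIM}). For $p\ne2$ and $A=I$ they follow from the discreteness of critical points \cite{Al,BI,Ma}, which Alessandrini and Sigalotti \cite{AS} extended to Lipschitz matrices. This is the closest earlier work. Its method differentiates the equation and does not apply to discontinuous $A$. Unique continuation for a single planar solution is studied in \cite{GK} for Lipschitz weights, in \cite{Me} in the presence of lower order terms, and in \cite{GM} by means of nodal domains. In higher dimensions it can fail for rough coefficients \cite{Mar}. For the $p$-Laplacian with a source term, strong comparison has been obtained through Sobolev inequalities with the weight $|\nabla y|^{p-2}$ (see \cite{DS,Le}), again by using second derivatives of $y$. We know of no earlier result on (SC) or (UC) for $p\neq2$ and general measurable or $BV$ matrices.

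We prove the following for equation \eqref{eq} in the plane.
\begin{itemize}
\item Each of (SC) and (UC) holds for all measurable uniformly elliptic matrices \emph{if and only if} $4/3\le p\le4$.
\item For uniformly elliptic matrices of locally bounded variation, both hold for all $1<p<\infty$.
\end{itemize}
Thus the $BV$ constraint of \cite{DKM} does more than provide compactness: it excludes a degeneracy that really occurs for $L^\infty$ controls when $p>4$. In the setting of \cite{DKM}, our results apply to planar states in any subdomain free of sources. We make no assertion about nonzero sources or higher dimensions.

Precise statements are given in Section~\ref{s:set}. In Section~\ref{s:crit} we prove a unique continuation criterion for degenerate equations that needs no integrability of the reciprocal of the weight. It compares the decay of a solution with the flux through its nodal set, in the spirit of the relation between growth and sign changes of harmonic functions (see \cite{NPS}). In Section~\ref{s:meas} we use the criterion twice, first for one solution and then for the difference of two. Section~\ref{s:bv} treats $BV$ matrices. In Section~\ref{s:ex} we construct the counterexamples from snowflake curves, which act as insulators for the linearized equation when $p>4$. Three proofs are deferred to the Appendix.

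\section{Notation and preliminaries}

Throughout, $q=p/(p-1)$. The letter $B$ denotes an open disc, $r$ its radius, and $tB$ the concentric disc of radius $tr$. Let $R$ be the rotation by $\pi/2$ and put $\xi\wedge\zeta=(R\xi,\zeta)$. For a weight $\omega$ we write $\omega(B)=\int_B\omega\,dx$. Positive constants $c,C$ may change from line to line, and $X\approx Y$ means $cY\le X\le CY$. A continuum is a compact connected set with more than one point. A map is \emph{light} if it is constant on no continuum.

\medskip
\textit{Matrices and solutions.}
Let $\M(\Omega)$ be the class of measurable symmetric matrix fields such that
\[
\alpha^2|\xi|^2\le(A(x)\xi,\xi)\le\beta^2|\xi|^2\quad\text{for a.e. }x\in\Omega\text{ and all }\xi\in\R^2,
\]
with some $0<\alpha\le\beta<\infty$. The admissible controls of \cite{DKM} belong to $\M(\Omega)\cap BV(\Omega)$. Put $\cA(x,\xi)=(A\xi,\xi)^{(p-2)/2}A\xi$. A \emph{solution} is the continuous representative of a weak solution $y\in W^{1,p}_{loc}(\Omega)$ of \eqref{eq}.

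We use the following standard facts \cite[Chapters 3 and 6]{HKM}: the weak comparison principle, Caccioppoli's inequality, Meyers' higher integrability estimate, continuity up to the boundary in a rectangle with Lipschitz data, and the H\"older estimate
\begin{equation}\label{holder}
\osc_B y\le Ct^{-\kappa}\osc_{tB}y\quad(t\ge1),\qquad \kappa=\kappa(p,\alpha,\beta)>0.
\end{equation}

\textit{Stream functions.}
On a simply connected subdomain a solution $y$ has a stream function $v$, defined up to a constant by $\nabla v=R\cA(x,\nabla y)$ (see \cite{AL,AS}). The relation $\sigma=\cA(x,\xi)$ is inverted by $\xi=(A^{-1}\sigma,\sigma)^{(q-2)/2}A^{-1}\sigma$. Hence $v$ solves \eqref{eq} with $(p,A)$ replaced by $(q,A^*)$, where $A^*=A/\det A$, and its stream function is $-y$. Note that $A^*\in\M(\Omega)$, and that $A^*\in BV_{loc}$ if $A\in BV_{loc}$.

\medskip
\textit{Conjugate pairs.}
The next definition covers both single solutions and differences of solutions.

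\begin{definition}
Let $1<s<\infty$ and $0\le\omega\in L^1_{loc}(\Omega)$. A continuous map $F=(w,z)\in W^{1,p}_{loc}(\Omega)\times W^{1,q}_{loc}(\Omega)$ is an \emph{$(s,\omega)$-pair} if $\nabla w=0$ a.e. on $\{\omega=0\}$ and
\begin{equation}\label{pair}
J:=\nabla w\wedge\nabla z\ge c\,\omega|\nabla w|^s,\qquad |\nabla z|\le C\omega|\nabla w|^{s-1}\quad\text{a.e. in }\Omega.
\end{equation}
\end{definition}

For such a pair, $DF=0$ a.e. on $\{J=0\}$ and
\begin{equation}\label{dz}
|\nabla z|\le C\omega^{1/s}J^{1-1/s}.
\end{equation}
A solution and its stream function form a $(p,1)$-pair. If $p\ge2$, the usual monotonicity and continuity inequalities for $\cA$ show that two solutions give a $(2,\omega)$-pair
\begin{equation}\label{diff}
F=(y_2-y_1,\,v_2-v_1),\qquad \omega=|\nabla y_1|^{p-2}+|\nabla y_2|^{p-2}.
\end{equation}

\begin{lemma}\label{l:basic}
Let $F=(w,z)$ be an $(s,\omega)$-pair.
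\begin{enumerate}
\item[(i)] The function $w$ obeys the weak maximum and minimum principles. If $\overline B\subset\Omega$, every point of $B$ is joined to $\partial B$ by a continuum in $\overline B$ on which $w$ is constant. If $2B\subset\Omega$, then $\osc_Bw\le r^{-1}\int_{2B}|\nabla w|\,dx$. The same holds for $z$.
\item[(ii)] For every smooth $1$-form $\vartheta$ we have $d(F^*\vartheta)=F^*(d\vartheta)$ in distributions. If $V\Subset\Omega$ is open, $P$ is a component of $\R^2\setminus F(\partial V)$, and the Borel function $\phi\ge0$ vanishes outside $P$, then
\[
\int_V\phi(F)J\,dx=\deg(F,V,P)\int_P\phi.
\]
\item[(iii)] If $F$ is light, then it is open and discrete, with positive local indices.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that a component $V$ of $\{w>t\}$ is relatively compact. Then $\int_VJ=\int\nabla((w-t)\mathbf 1_V)\wedge\nabla z=0$, so $w$ is constant on $\overline V$, which is impossible. The same applies to $-w$ and $\pm z$.

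If the component of $\{w=w(x)\}\cap\overline B$ containing $x$ missed $\partial B$, Zoretti's theorem \cite{Wh} would give a Jordan curve in $B$ that surrounds $x$ and avoids this level set. This contradicts the maximum or the minimum principle. The last inequality follows by integrating over the circles between $\partial B$ and $\partial(2B)$.

(ii) Mollifications of $F$ converge locally uniformly and in $W^{1,p}_{loc}\times W^{1,q}_{loc}$, so their Jacobians converge in $L^1_{loc}$. Both identities therefore pass to the limit, the second one first for $\phi\in C_c(P)$ and hence for Borel $\phi$.

(iii) If $F$ is light, $J$ cannot vanish a.e. on an open set. By (ii), the degree is positive at every point of $F(V)\setminus F(\partial V)$. A light map with this property is open and discrete by the Titus--Young theorem \cite{TY}.
\end{proof}

\begin{remark}\label{r:loc}
To prove that $F$ is constant or light, it suffices to find for each $x_0$ a neighbourhood in which the set $\{F=F(x_0)\}$ either is the whole neighbourhood or contains no continuum. Indeed, the interior of each fibre is then closed in the connected set $\Omega$.
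\end{remark}

\section{Setting of the problem and main results}\label{s:set}

We consider two alternative hypotheses:
\begin{itemize}
\item[(H1)] $A\in\M(\Omega)$ and $4/3\le p\le4$;
\item[(H2)] $A\in\M(\Omega)\cap BV_{loc}(\Omega)$ and $1<p<\infty$.
\end{itemize}

\begin{theorem}\label{t:main}
Let $\Omega\subset\R^2$ be a domain and assume {\rm(H1)} or {\rm(H2)}. Let $y_1,y_2$ be solutions of \eqref{eq} whose difference is not constant. Then on every simply connected subdomain the map $F=(y_2-y_1,v_2-v_1)$ is open and discrete. In particular, {\rm(SC)} and {\rm(UC)} hold.
\end{theorem}

The last assertion follows because a component of an open map has no local extremum. By Sto\"ilow's theorem, $F$ is a holomorphic function composed with a homeomorphism. Thus $y_2-y_1$ is locally harmonic after a homeomorphic change of variables.

\begin{theorem}\label{t:ex}
Let $1<p<4/3$ or $4<p<\infty$, and let $\Omega=(0,1)\times(-1,1)$. There are $A\in\M(\Omega)$ and solutions $y_1\le y_2$ of \eqref{eq} such that $y_1\not\equiv y_2$, while on $\Omega\cap\{x_2<0\}$ we have $A=I$ and both solutions equal the same nonconstant linear function.
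\end{theorem}

The following consequence of Theorem~\ref{t:main} is proved in the Appendix. Results of this type are known for $p=2$ with measurable coefficients \cite{AN} and for Lipschitz matrices \cite{AS}.

\begin{corollary}\label{c:rkc}
Assume {\rm(H1)} or {\rm(H2)} in a bounded Jordan domain $\Omega$. Let $y_1,y_2\in C(\overline\Omega)$ be solutions such that $U=(y_1,y_2)$ maps $\partial\Omega$ homeomorphically onto the boundary of a bounded convex domain $G$. Then $U$ is a homeomorphism of $\overline\Omega$ onto $\overline G$.
\end{corollary}

Passing to stream functions exchanges $p$ and $q$, preserves (H1) and (H2), and rotates the values of $F$. So in proving Theorem~\ref{t:main} we assume $p\ge2$. By Lemma~\ref{l:basic}(iii) and the connectedness of $\Omega$, it is enough to take $\Omega$ simply connected and to show that the pair \eqref{diff} is constant or light.

\section{Unique continuation for pairs with a regular weight}\label{s:crit}

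For a weight $\omega$ and an exponent $s$, put $a(B)=r^{-s}\omega(B)$.

\begin{definition}
The weight $\omega$ is \emph{$s$-regular} if for each point of $\Omega$ there are constants $\lambda\ge2$ and $C$ such that all discs $B$ in some neighbourhood of that point satisfy:
\begin{itemize}
\item[(W1)] $0<\omega(2B)\le C\omega(B)$;
\item[(W2)] $a(B)\le C\int_{\lambda B}\omega|\nabla h|^s\,dx$ whenever $h\in C\cap W^{1,p}(2\lambda B)$ and each of the sets $\{h\le0\}$, $\{h\ge1\}$ contains a continuum joining $\overline B$ to $\partial(\lambda B)$.
\end{itemize}
\end{definition}

Condition (W2) persists when $\lambda$ is increased, so a sum of two $s$-regular weights is $s$-regular. The weight $\omega\equiv1$ is $s$-regular with $\lambda=2$, since integration over circles gives $\int_{2B}|\nabla h|\,dx\ge r$.

\begin{theorem}\label{t:crit}
If $\omega$ is $s$-regular, every $(s,\omega)$-pair is constant or light.
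\end{theorem}

Fix a point of $\Omega$. After a translation, a dilation and the subtraction of a constant from $F$, we may assume that the point is the origin, that $F(0)=0$, and that (W1), (W2) hold for all discs in $B(0,20)\Subset\Omega$. We work in $D=B(0,4)$. By (W1), $a(B)\approx a(B')$ for intersecting discs of comparable radii, and
\begin{equation}\label{loga}
|\log a(B)|\le C(1+|\log r|).
\end{equation}
Constants in this section may depend on $F$ and $\omega$, but not on the discs or on the parameter $k$ introduced below.

Let $\sigma=-R\nabla z$, so that $J=(\nabla w,\sigma)$. For continuous $g$ the field $g(z)\sigma$ is divergence free. With $S_t(w)=\max\{-1,\min\{w/t,1\}\}$ we therefore have
\[
\dv\big(S_t(w)g(z)\sigma\big)=g(z)S_t'(w)J.
\]
Let $t\to0$. Taking $g=1$ shows that the nonnegative measures $S_t'(w)J\,dx$ converge weakly-$*$ to a Radon measure $\nu\ge0$. For general $g$ we then get
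\begin{equation}\label{nu}
\dv\big(\sgn(w)\,g(z)\,\sigma\big)=g(z)\,\nu .
\end{equation}
The measure $\nu$ records the flux through the nodal set of $w$.

\begin{lemma}\label{l:local}
Put $L=8\lambda$. If $LB\subset D$, then
\begin{equation}\label{local}
a(B)\sup_B|w|^{s-1}+\osc_Bz+\frac1r\int_B|\nabla z|\,dx\le C\Big(a(B)\inf_B|w|^{s-1}+\nu(LB)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Test $\dv\sigma=0$ with $\eta^sw$, where $\eta$ is a cut-off function. By \eqref{dz} we get $\int_{2B}J\le Ca(B)\sup_{4B}|w|^s$. Lemma~\ref{l:basic}(i), \eqref{dz} and H\"older's inequality then give
\begin{equation}\label{oscz}
\osc_Bz\le\frac1r\int_{2B}|\nabla z|\,dx\le Ca(B)\sup_{4B}|w|^{s-1}.
\end{equation}
Next let $\tau>0$, test with $\eta^sS_t(w)(|w|+\tau)^{1-s}$, and let $t\to0$. We obtain
\[
(s-1)\int\frac{\eta^sJ}{(|w|+\tau)^s}\le\tau^{1-s}\int\eta^s\,d\nu+C\int|\nabla\eta|\,\omega^{1/s}\Big(\frac{\eta^sJ}{(|w|+\tau)^s}\Big)^{1-1/s}.
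\]
Choose $\eta=1$ on $4\lambda B$, supported in $LB$, and any $\tau$ with $a(B)\tau^{s-1}>\nu(LB)$. Young's inequality yields
\[
\int_{4\lambda B}\omega|\nabla\log(|w|+\tau)|^s\,dx\le Ca(B).
\]
Each point of $4B$ is joined to $\partial(4\lambda B)$ by a continuum on which $w$ is constant. Hence (W2) for $4B$ shows that $\log(|w|+\tau)$ has oscillation at most $C$ on $4B$. Letting $a(B)\tau^{s-1}$ decrease to $\nu(LB)$ and using \eqref{oscz}, we get \eqref{local}.
\end{proof}

For $k\ge2$ put
\[
\delta=e^{-k},\qquad m=\frac{\nu}{|z|+\delta},\qquad G_B=a(B)|w|^{s-1}+|z|+\delta,\qquad\theta=\frac1{2L}.
\]
Lemma~\ref{l:local} implies
\begin{equation}\label{G}
\sup_BG_B\le C\big(\inf_BG_B+\nu(LB)\big).
\end{equation}
The last term can be removed wherever $m$ is small.

\begin{lemma}\label{l:harnack}
There is $\e>0$, independent of $k$, with the following property. Let $B_0\subset D$ satisfy $m(B_0)\le\e$, and let $B=\theta B_0$. Then $\sup_BG_B\le C\inf_BG_B$. If moreover $w$ has a zero in $B$, then
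\[
\int_B\frac{|\nabla z|}{|z|+\delta}\,dx\le Cr .
\]
\end{lemma}

\begin{proof}
Write $B_0=B(x_0,r_0)$. For $x\in B_0$ put
\[
t(x)=1-|x-x_0|/r_0,\qquad B_x=B(x,\theta t(x)r_0),\qquad H(x)=G_{B_x}(x).
\]
For $\gamma\ge s$ the number $S=\sup_{B_0}t^\gamma H$ is finite. On $LB_x$ we have $t\ge t(x)/2$, and so
\begin{equation}\label{small}
\nu(LB_x)\le\e\sup_{LB_x}(|z|+\delta)\le\e2^\gamma t(x)^{-\gamma}S.
\end{equation}
By \eqref{G} there is $C_1\ge1$, independent of $\gamma$ and $\e$, such that
\[
H(x')\le C_1\big(H(x)+\e2^\gamma t(x)^{-\gamma}S\big)\quad\text{for }x'\in\overline{B_x}.
\]
Fix $\gamma$ so that $C_1(1-\theta)^\gamma\le1/4$, and require $C_1\e2^\gamma\le1/4$. If $x'\in\overline B$, the choice $x=x_0$ gives $t(x')^\gamma H(x')\le C_1H(x_0)+S/4$. Otherwise choose $x$ on the segment $[x_0,x']$ with $t(x')=(1-\theta)t(x)$. Then $x'\in\partial B_x$, and $t(x')^\gamma H(x')\le S/2$. Hence $S\le2C_1H(x_0)$.

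Now \eqref{small} gives $\nu(LB)\le C\e\sup_BG_B$. For small $\e$ this term is absorbed in \eqref{G}, which proves the first assertion. If $w(x')=0$ for some $x'\in B$, it follows that $\nu(LB)\le C\e(|z(x')|+\delta)$. By \eqref{local},
\[
\osc_Bz+\frac1r\int_B|\nabla z|\,dx\le C\e(|z(x')|+\delta).
\]
The second assertion follows once $C\e\le1/2$.
\end{proof}

Fix this $\e$. Put $M(\rho)=m(B(0,\rho))$, and for $0<h\le1$ and $|x|<3$ define
\[
d_h(x)=\sup\{t\in[0,h]:\ m(B(x,t))\le\e\}.
\]
This function is $1$-Lipschitz, and Lemma~\ref{l:harnack} applies to $B(x,d_h(x))$ when $d_h(x)>0$. Let $\rho\le3$. If $d_h(x)<t\le h$, then $m(B(x,t))>\e$. Taking a maximal $2t$-separated set of such points, we see that
\begin{equation}\label{cover}
B(0,\rho)\cap\{d_h<t\}\ \text{ is covered by at most }M(\rho+h)/\e\text{ discs of radius }2t.
\end{equation}
So this set has area at most $C(M(\rho+h)+h^{-2})t^2$ for all $t>0$. Integrating the distribution function gives
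\begin{equation}\label{weak}
\int_E\frac{dx}{d_h}\le C\big(M(\rho+h)^{1/2}+h^{-1}\big)|E|^{1/2}\quad\text{for measurable }E\subset B(0,\rho).
\end{equation}

\begin{lemma}\label{l:mass}
$M(2)\le Ck^2$.
\end{lemma}

\begin{proof}
Let $2\le\rho<\rho+3h\le3$. Take $0\le\eta\in C_0^\infty(B(0,\rho+h))$ with $\eta=1$ on $B(0,\rho)$ and $|\nabla\eta|\le2/h$. Put $\Psi=\sgn(z)\log(1+|z|/\delta)$. Then $|\Psi|\le Ck$ and $\nabla\Psi=\nabla z/(|z|+\delta)$. By \eqref{nu},
\[
M(\rho)\le\int\eta\,dm=-\int\sgn(w)\,\nabla\eta\wedge\nabla\Psi\,dx .
\]
The set $B(0,\rho+h)\cap\{d_h>0\}$ has full measure in $B(0,\rho+h)$. By Vitali's lemma there are discs $B_i=B(x_i,r_i)$ centred in it, with $r_i=\theta d_h(x_i)$, such that the $\frac12B_i$ cover it and the $\frac1{10}B_i$ are disjoint. Since $d_h$ is $1$-Lipschitz, intersecting discs $B_i$ have comparable radii and the overlap is bounded. So there is a Lipschitz partition of unity $\{\phi_i\}$ on this set, with $\phi_i$ supported in $B_i$ and $|\nabla\phi_i|\le C/r_i$.

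We claim that
\[
\Big|\int\phi_i\sgn(w)\,\nabla\eta\wedge\nabla\Psi\,dx\Big|\le\frac{Ckr_i}{h}.
\]
If $w$ has a zero in $B_i$, this follows from Lemma~\ref{l:harnack}. Otherwise $\sgn w$ is constant on $B_i$, and integration by parts turns the left side into $|\int\Psi\,\nabla\eta\wedge\nabla\phi_i\,dx|$, which obeys the same bound.

Since $\sum r_i\le C\int_{B(0,\rho+2h)}d_h^{-1}\,dx$, estimate \eqref{weak} gives
\[
M(\rho)\le\frac{Ck}h\big(M(\rho+3h)^{1/2}+h^{-1}\big)\le\frac12M(\rho+3h)+\frac{Ck^2}{h^2}.
\]
As $M(3)<\infty$, the usual iteration lemma \cite[Lemma 6.1]{Gi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:crit}]
By Remark~\ref{r:loc}, we must exclude the following situation: $F$ vanishes on a continuum $\Gamma\subset B(0,1)$, while $|F|\ge c$ on a disc $D'\subset B(0,1)$. Choose a line that meets $\Gamma$ and $D'$ and does not contain $\Gamma$. Among the lines parallel to it, those meeting both sets form a family of positive measure.

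Write $d=d_1$ and put
\[
\Phi_0=\log(|w|^{s-1}+|z|+\delta),\qquad\Phi(x)=\log G_{B(x,\theta d(x))}(x).
\]
By \eqref{cover} and Lemma~\ref{l:mass}, the lines of our family that meet $B(0,1)\cap\{d<k^{-3}\}$ have measure at most $C/k$. We discard them. On the remaining lines, $|\Phi-\Phi_0|\le C\log k$ by \eqref{loga}. By Lemma~\ref{l:harnack}, $|\Phi(x)-\Phi(x')|\le C$ when $|x-x'|<\theta d(x)$. Hence the values of $\Phi$ at the ends of a segment $I\subset B(0,1)$ of such a line differ by at most $C(1+\int_Id^{-1})$.

We have $\Phi_0\ge-C$ on $D'$ and $\Phi_0=-k$ on $\Gamma$. So for large $k$ each remaining line contains a segment $I$ lying in
\[
E_k=\{x\in B(0,1):\ -2k/3\le\Phi_0(x)\le-k/3\}
\]
along which $\Phi_0$ changes by $k/3$. Thus $\int_Id^{-1}\ge ck$. Fubini's theorem, \eqref{weak} and Lemma~\ref{l:mass} now give
\[
ck\le\int_{E_k}\frac{dx}{d}\le Ck|E_k|^{1/2}.
\]
But $E_k\subset\{0<|w|^{s-1}+|z|\le e^{-k/3}\}$, so $|E_k|\to0$ as $k\to\infty$. This is a contradiction.
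\end{proof}

\section{The case of measurable matrices}\label{s:meas}

Let $p\ge2$ and $A\in\M(\Omega)$. Let $y$ be a nonconstant solution, and put $T=(y,v)$ and $J_T=\nabla y\wedge\nabla v$. Theorem~\ref{t:crit} with $s=p$ and $\omega\equiv1$ shows that $T$ is light, hence open and discrete. By Lemma~\ref{l:basic}(ii), every point of $\Omega$ is then the centre of a disc $D_0$ such that, for some $n$,
\begin{equation}\label{val}
\int_{D_0}\phi(T)J_T\,dx\le n\int_{\R^2}\phi\quad\text{for all Borel }\phi\ge0.
\end{equation}
Constants below depend only on $p,\alpha,\beta,n$. For $B=B(x_*,r)$ put
\[
\ell(B)=\Big(\frac1{|B|}\int_B|\nabla y|^p\,dx\Big)^{1/p}>0,\qquad
N_B=\max\Big\{\Big|\frac{y-y(x_*)}r\Big|^p,\ \Big|\frac{v-v(x_*)}r\Big|^q\Big\}.
\]

\begin{lemma}\label{l:doub}
Let $16B\subset D_0$, and let $\Gamma\subset\overline B$ be a continuum joining the centre of $B$ to $\partial B$. Then
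\[
\ell(2B)\approx\ell(B),\qquad\max_\Gamma N_B\approx\max_{\overline B}N_B\approx\ell(B)^p .
\]
\end{lemma}

\begin{proof}
Write $N=N_B$, $N_0=\max_\Gamma N>0$, $N_1=\max_{\overline{8B}}N$ and $b=\log(N_1/N_0)$. By Lemma~\ref{l:basic}(i), $N\ge N_1$ on a continuum $\Gamma'\subset\overline{9B}$ of diameter at least $r$. Let $h$ be $\log N$ truncated to the interval $[\log N_0,\log N_1]$.

Choose axes so that $\Gamma$ and $\Gamma'$ both project onto intervals of length at least $r/2$ of the vertical axis. Join the two continua by paths made of a horizontal, a vertical and a horizontal segment in the square circumscribed about $9B$. Averaging over these paths gives
\[
b\le\frac Cr\int_{16B}|\nabla h|\,dx.
\]
Since $|\nabla y|^p+|\nabla v|^q\le CJ_T$, we have $r|\nabla\log N|\le C(J_T/N)^{1/p}+C(J_T/N)^{1/q}$. The condition $N\le t$ says that $T$ lies in a rectangle of area $4r^2t$. So \eqref{val} gives
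\[
\int_{D_0\cap\{N_0<N<N_1\}}\frac{J_T}N\,dx\le4nr^2b .
\]
By H\"older's inequality, $b\le C(b^{1/p}+b^{1/q})$, whence $b\le C$. Caccioppoli's inequality and Lemma~\ref{l:basic}(i) now yield
\[
\ell(4B)^p\le CN_1\le CN_0\le C\max_{\overline B}N\le C\ell(2B)^p .
\]
Applying this chain to $B$ and to $\frac12B$ proves the lemma.
\end{proof}

The restriction on $p$ enters only in the next proposition. Its proof uses a cut-off function that depends on $T(x)$ rather than on $x$.

\begin{proposition}\label{p:reg}
If $2\le p\le4$, the weight $\omega_y=|\nabla y|^{p-2}$ is $2$-regular.
\end{proposition}

\begin{proof}
Let $16\lambda B\subset D_0$, where $\lambda\ge4$ is to be chosen, and put $\ell=\ell(B)$. By Lemma~\ref{l:doub}, $N_B\le C_2\ell^p$ on $\overline B$. Let $V$ be the component of $\{N_B<2C_2\ell^p\}$ that contains $\overline B$.

\textit{Step 1.} We show that $V\subset B':=\frac\lambda2B$ for a large constant $\lambda$. Otherwise $V$ contains a path from the centre to $\partial B'$. On this path $N_{B'}\le C\lambda^{-q}\ell^p$, because $q\le p$. By Lemma~\ref{l:doub} the same bound holds on all of $B'$, so $\osc_{B'}v\le Cr\ell^{p-1}$. Caccioppoli's inequality and \eqref{holder}, both applied to $v$, give
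\[
\ell^{p-1}\le Cr^{-1}\osc_{2B}v\le C\lambda^{-\kappa}\ell^{p-1}.
\]
This is false for large $\lambda$. We fix such a $\lambda$.

\textit{Step 2.} Put $\eta=\min\{1,\,2-N_B/(C_2\ell^p)\}$ in $V$ and $\eta=0$ elsewhere. Then $\eta\in C\cap W^{1,q}$ has compact support in $\lambda B$, equals $1$ on $\overline B$, and satisfies
\[
r|\nabla\eta|\le C(g+g^{p-1}),\qquad g=|\nabla y|/\ell .
\]
Let $h$ be as in (W2). Then $\int|\nabla\eta||\nabla h|\,dx\ge1$. Indeed, for smooth functions almost every level set $\{\eta=t\}$, $0<t<1$, contains a Jordan curve surrounding $\overline B$. This curve meets both continua, so the inequality follows from the coarea formula. The general case follows by mollification. By the Cauchy--Schwarz inequality,
\[
1\le C\Big(\frac1{r^2}\int_{\lambda B}(g^{4-p}+g^p)\,dx\Big)\int_{\lambda B}g^{p-2}|\nabla h|^2\,dx .
\]
Since $0\le4-p\le p$ and $\ell(\lambda B)\le C\ell$, the first factor is bounded. Thus
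\begin{equation}\label{cap}
\ell(B)^{p-2}\le C\int_{\lambda B}\omega_y|\nabla h|^2\,dx .
\end{equation}
An affine $h$ gives $\omega_y(\lambda B)\ge cr^2\ell(B)^{p-2}$. Together with H\"older's inequality and Lemma~\ref{l:doub}, this shows that $r^{-2}\omega_y(B)\approx\ell(B)^{p-2}$. Now (W1) follows from Lemma~\ref{l:doub}, and (W2) from \eqref{cap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main} under {\rm(H1)}]
If one of the solutions is constant, then $F$ is $\pm T$ plus a constant, and this case was treated above. Otherwise the weight in \eqref{diff} is $2$-regular by Proposition~\ref{p:reg}, and Theorem~\ref{t:crit} applies with $s=2$.
\end{proof}

\section{The case of matrices of bounded variation}\label{s:bv}

We keep the notation of Section~\ref{s:meas}, with any $p\ge2$ and $A\in\M(\Omega)\cap BV_{loc}(\Omega)$. On most small discs such a matrix is nearly constant in one direction. We therefore begin with layered media.

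\begin{lemma}\label{l:layer}
Let $A_0\in\M(2B)$ be smooth and constant in one direction. Let $y_0$ be a solution for $A_0$ such that $T_0=(y_0,v_0)$ is injective in $2B$. Suppose that $\ell_0(2B)\le C_0\ell_0(B)$, where $\ell_0$ is formed with $y_0$. Then $|\nabla y_0|\ge c\,\ell_0(B)$ in $B$, with $c>0$ depending only on $p,\alpha,\beta,C_0$.
\end{lemma}

For the proof see the Appendix. By Sto\"ilow's theorem, $T$ is locally injective outside a discrete set. In the next lemma, $D_0\Subset\Omega$ is a disc on which \eqref{val} holds and $T$ is injective. We call $B$ \emph{$\e$-flat} if $|D_eA|(8B)\le\e r$ for some unit vector $e$.

\begin{lemma}\label{l:flat}
There is $c_0>0$ with the following property. For every $\tau>0$ there is $\e>0$ such that each $\e$-flat disc with $40B\subset D_0$ satisfies
\[
|\{x\in B:\ |\nabla y|<c_0\ell(B)\}|\le\tau|B| .
\]
\end{lemma}

\begin{proof}
Scale so that $r=\ell(B)=1$. Then $\ell(8B)\le C$ by Lemma~\ref{l:doub}. Average $A$ in the direction $e$ over a square circumscribed about $4B$, and mollify in the other direction. This gives a smooth matrix $A_0$, constant in the direction $e$, with the same ellipticity bounds and $\int_{4B}|A-A_0|\le C\e$.

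Let $y_0\in y+W^{1,p}_0(4B)$ be the solution for $A_0$. By monotonicity,
\[
\|\nabla y-\nabla y_0\|_{L^p(4B)}^{p-1}\le C\big\||A-A_0|\,|\nabla y|^{p-1}\big\|_{L^q(4B)} .
\]
By Meyers' estimate the right side tends to $0$ with $\e$, uniformly in $B$. Hence also $\|\nabla v-\nabla v_0\|_{L^q(4B)}\to0$. Normalize $v_0$ to have the same mean as $v$. The interior H\"older estimates then give $\max_{\overline{3B}}|T-T_0|\to0$, again uniformly in $B$.

Let $x_*\in2B$. By Lemma~\ref{l:doub} there is $c>0$ such that the component of $\{|T-T(x_*)|<c\}$ containing $x_*$ lies in $B(x_*,1)$. Its image is open and closed in $B(T(x_*),c)$, so it is that whole disc. Since $T$ is injective, $|T-T(x_*)|\ge c$ on $\partial(3B)$. For small $\e$ we conclude that
\[
\deg(T_0,3B,T_0(x_*))=\deg(T,3B,T(x_*))=1.
\]
The map $T_0$ is discrete with positive local indices, so it is injective on $2B$. Lemma~\ref{l:layer} gives $|\nabla y_0|\ge2c_0$ on $B$, with $c_0$ independent of $\e$. Chebyshev's inequality for $\nabla y-\nabla y_0$ completes the proof.
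\end{proof}

\begin{proposition}\label{p:lines}
For every $b>0$, the function $|\nabla y|^{-b}$ is locally integrable in $\Omega$ along almost every horizontal line and almost every vertical line.
\end{proposition}

\begin{proof}
Almost every line misses the discrete set where $T$ is not locally injective. So it suffices to work in a small square $Q_0$ at the centre of a disc $D_0$ as above. For a dyadic subsquare $Q$, let $B_Q$ be the circumscribed disc, of radius $r_Q$, and define $\ell(Q)$ by averaging over $Q$. By Lemma~\ref{l:doub}, $\ell(Q)$ is comparable to $\ell(B_Q)$ and to the value of $\ell$ on the parent of $Q$.

Let $\tau>0$ be chosen below, and take $\e$ from Lemma~\ref{l:flat}. Let $E_j$ be the set of $x\in Q_0$ such that $B_Q$ is $\e$-flat for all dyadic $Q\ni x$ of generation at least $j$.

\textit{Step 1.} We show that $|\nabla y|^{-b}\in L^1(E_j)$, by a level set argument of the type used in \cite{CP}. Let $t$ be smaller than $\ell(Q)$ for all $Q$ of generation at most $j$. Let $U_t$ be the union of those maximal dyadic squares with $\ell(Q)<t$ that meet $E_j$. It contains almost every point of $E_j\cap\{|\nabla y|<t\}$.

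For each square $Q$ of $U_t$, the disc $B_Q$ is $\e$-flat and $\ell(B_Q)\ge ct$. Hence $|\nabla y|\ge c_1t$ on $Q$ outside a set of measure $2\tau|Q|$, where $c_1\in(0,1)$ does not depend on $\tau$. On the other hand, $|\nabla y|<c_1t$ on at least half of any square $Q'$ with $\ell(Q')<c_1t/2$. Since $U_{c_1t/2}\subset U_t$, we get
\[
|U_{c_1t/2}|\le4\tau|U_t| .
\]
The claim follows if we fix $\tau$ with $4\tau(2/c_1)^b<1$.

\textit{Step 2.} We show that the projections of $Q_0\setminus E_j$ on the axes have measure tending to $0$. We use two facts from \cite[Theorem 3.78 and Proposition 3.92]{AFP}. First, the jump part of $DA$ is carried by countably many $C^1$ curves and has the form $(A^+-A^-)\otimes\mathbf n\,\mathcal H^1$, with $\mathbf n$ normal to them. Second, the diffuse part $\widetilde DA$ vanishes on sets of $\sigma$-finite $\mathcal H^1$ measure. In particular, $|\widetilde DA|(B(x,r))/r\to0$ for $|\widetilde DA|$-a.e. $x$.

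Given $\zeta>0$, inner regularity and Egorov's theorem allow us to write $DA=\mu_1+\mu_2+\mu_3$ in $D_0$, where:
\begin{itemize}
\item $\mu_1$ is the jump part restricted to finitely many disjoint compact subsets of $C^1$ curves;
\item $\mu_2$ is the diffuse part restricted to a set on which the above limit is uniform;
\item $|\mu_3|(D_0)\le\zeta$.
\end{itemize}
Then $|\mu_2|(8B)=o(r)$, uniformly in the centre of $B$. For small $r$, the disc $8B$ meets at most one of the compact sets. If $e$ is tangent to its curve at a point of the intersection, the contribution of $\mu_1$ to $|D_eA|(8B)$ is also $o(r)$ uniformly, because $A$ is bounded.

So for large $j$, every square of generation at least $j$ whose disc is not $\e$-flat satisfies $|\mu_3|(8B_Q)\ge\e r_Q/2$. By Vitali's lemma, $Q_0\setminus E_j$ is covered by discs whose radii sum to at most $C\zeta/\e$. This proves the claim.

Thus almost every horizontal or vertical cross-section of $Q_0$ lies in some $E_j$. Step~1 and Fubini's theorem finish the proof.
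\end{proof}

We conclude with a double logarithmic estimate that is familiar from mappings of finite distortion \cite{MV,OZ}. Here the distortion is known to be integrable only along lines.

\begin{proof}[Proof of Theorem~\ref{t:main} under {\rm(H2)}]
Let $F$ and $\omega$ be as in \eqref{diff}, and put $K=\omega+\omega^{-1}$. Then $|DF|^2\le CKJ$. At least one of the two solutions is nonconstant. So by Proposition~\ref{p:lines}, $K$ is locally integrable along almost every horizontal and vertical line.

Fix $x_0$ and subtract a constant so that $F(x_0)=0$. Choose a square $Q$ centred at $x_0$ with $2Q\Subset\Omega$ and $|F|\le1/2$ on $2Q$. There is a Lipschitz function $\eta=\eta_1(x_1)\eta_2(x_2)$, supported in $2Q$ and equal to $1$ on $Q$, with $\int K|\nabla\eta|^2\,dx<\infty$. To obtain it, let each $\eta_i'$ vanish outside a set of lines along which the integrals of $K$ over $2Q$ are uniformly bounded.

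For $0<\delta<1/10$ put
\[
\Lambda=\log\frac1{|F|^2+\delta}\ge1,\qquad X=\frac1{(|F|^2+\delta)\Lambda^2},\qquad
\varpi=\frac{w\,dz-z\,dw}{(|F|^2+\delta)\Lambda}.
\]
Lemma~\ref{l:basic}(ii) gives
\[
d\varpi=\frac{2(\delta\Lambda+|F|^2)}{(|F|^2+\delta)^2\Lambda^2}\,J\,dx\ge2XJ\,dx.
\]
Moreover, $|\varpi|+|\nabla\log\Lambda|\le C(KXJ)^{1/2}$. Multiplying $d\varpi$ by $\eta^2$ and integrating by parts, we get
\[
\int_QXJ\,dx\le C\int K|\nabla\eta|^2\,dx,
\]
uniformly in $\delta$.

Let $\delta\to0$ along a sequence. By Fatou's lemma and the Cauchy--Schwarz inequality, on almost every horizontal or vertical cross-section of $Q$ the oscillation of $\log\Lambda$ stays bounded along a subsequence. On each such segment $F$ therefore vanishes everywhere or nowhere. The horizontal segments cross the vertical ones, so the same alternative holds for all of them. In the first case $F\equiv0$ in $Q$. In the second, $Q\cap\{F=0\}$ contains no continuum. Remark~\ref{r:loc} completes the proof.
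\end{proof}

\section{Sharpness of the range of exponents}\label{s:ex}

Fix $p>4$. We prove Theorem~\ref{t:ex} for $p$ and for $q<4/3$ at the same time. The construction uses a quasiconformal map of a line onto a snowflake, of the kind considered by Tukia \cite{Tu}. The next lemma is proved in the Appendix.

\begin{lemma}\label{l:snow}
Let $0<\gamma<1/2$. There is a quasiconformal homeomorphism $\Theta$ of $\R^2$ that equals the identity for $|\xi_2|\ge1$, is of class $C^1$ for $\xi_2\ne0$, has $\Theta-\mathrm{id}$ bounded, and satisfies
\[
|D\Theta(\xi)e|\approx|\xi_2|^{-\gamma}\quad\text{for }0<|\xi_2|\le1,\ |e|=1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:ex}]
Since $p>4$, we can choose $\gamma<1/2$ with $\mu:=\gamma(p-2)>1$.

\textit{Step 1: the matrix and the first solution.} In the strip $|x_2|\le1$ put $\xi=\Theta^{-1}(x)$ and
\[
T=(y,v)=(\xi_1,\ |\xi_2|^\mu\xi_2).
\]
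The curve $\{\xi_2=0\}$ has zero area. The map $T$ is Lipschitz, equals the identity for $|x_2|=1$, and satisfies $|\nabla y|\approx|\xi_2|^\gamma$ and
\begin{equation}\label{struct}
|\nabla v|\approx|\nabla y|^{p-1},\qquad\nabla y\wedge\nabla v\approx|\nabla y|^p>0\quad\text{a.e.}
\end{equation}
Let $t_j=4^{-j}$. For $j\ge1$ consider the strips $P_j=\{t_j<x_2<2t_j\}$ and $S_j=\{2t_j<x_2<t_{j-1}\}$. Define
\[
(y_1,v_1)(x)=3t_je_2+t_jT\big((x-3t_je_2)/t_j\big)\ \text{ in }S_j,\qquad(y_1,v_1)(x)=x\ \text{ elsewhere}.
\]
This map is Lipschitz and satisfies \eqref{struct} in the whole plane. Put
\[
J_1=\nabla y_1\wedge\nabla v_1,\qquad \zeta=-J_1^{(2-p)/p}R\nabla v_1,\qquad
A=\frac{\zeta\otimes\zeta}{(\zeta,\nabla y_1)}+\frac{R\nabla y_1\otimes R\nabla y_1}{|\nabla y_1|^2}.
\]
We have $|\zeta|\approx|\nabla y_1|$ and $(\zeta,\nabla y_1)=J_1^{2/p}\approx|\nabla y_1|^2$. So $A$ has bounded trace and $\det A=(\zeta,\nabla y_1)/|\nabla y_1|^2\approx1$, that is, $A\in\M(\R^2)$. Moreover $A\nabla y_1=\zeta$, whence $R\cA(x,\nabla y_1)=\nabla v_1$. Thus $y_1$ is a solution with stream function $v_1$. Outside the strips $S_j$ we have $A=A^*=I$.

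\textit{Step 2: the second solution.} Let $\phi=x_1(1-x_1)(1+x_2)$ and $0<\e\le1$. We define a solution $y_2$ with stream function $v_2$ in $\Omega$ by one of two Dirichlet problems:
\begin{itemize}
\item[(I)] $y_2\in y_1+\e\phi+W^{1,p}_0(\Omega)$ solves the equation for $(p,A)$;
\item[(II)] $v_2\in v_1+\e\phi+W^{1,q}_0(\Omega)$ solves the equation for $(q,A^*)$.
\end{itemize}
Let $F=(w,z)$, $\omega$ and $J$ be as in \eqref{diff} and \eqref{pair}. Put $(u,u^*)=(w,z)$ in case (I) and $(u,u^*)=(z,w)$ in case (II). Then $u\in C(\overline\Omega)$, $u\ge0$ and $u\not\equiv0$. Also $u=0$ on the bottom and the lateral sides of $\Omega$. It remains to prove that $u=0$ for $x_2<0$ when $\e$ is small.

We use an energy iteration, as in free boundary problems \cite{ADS}. Put
\[
\cE_j=\int_{\Omega\cap\{x_2<t_j\}}J\,dx,\qquad j\ge0.
\]
The energy estimate for the Dirichlet problem gives $\cE_0=\e|\int_\Omega\nabla\phi\wedge\nabla u^*\,dx|\le C\e$. So we may assume that $\cE_0\le1$. We may also assume that all $\cE_j>0$, since otherwise there is nothing to prove.

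\textit{Step 3: two cut-off functions.} We construct Lipschitz functions $\eta_j$ and $\tilde\eta_j$ with values in $[0,1]$, equal to $1$ for $x_2\le t_j$ and to $0$ for $x_2\ge t_{j-1}$, such that
\begin{equation}\label{cut}
\int_\Omega|\nabla\eta_j||\nabla w|\,dx\le Ct_j^{-1/2}\cE_{j-1}^{1/2},\qquad
\int_\Omega|\nabla\tilde\eta_j||\nabla z|\,dx\le Ct_j^{-1}\cE_{j-1}^{1/2+\kappa},
\end{equation}
with some $\kappa>0$.

Let $\eta_j$ decrease linearly in $x_2$ across $P_j$. Since $\omega\ge1$ there, the first estimate follows from the Cauchy--Schwarz inequality.

Let $\tilde\eta_j$ decrease linearly in the coordinate $\xi_2$ of the strip $S_j$ as $\xi_2$ runs from $-\tau$ to $\tau$, where $0<\tau\le1$. Then $|\nabla\tilde\eta_j|\le C/(t_j\tau)$. The quasi-invariance of the Dirichlet integral under $\Theta$ gives $\int_\Omega|\nabla\tilde\eta_j|^2\le C/(t_j\tau)$. Where $\nabla\tilde\eta_j\neq0$ we have $\omega\le C(\tau^\mu+|\nabla w|^{p-2})$. Since $|\nabla w|^p\le CJ$, it follows that
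\[
\int_\Omega\omega|\nabla\tilde\eta_j|^2\,dx\le Ct_j^{-2}\big(\tau^{\mu-1}+\tau^{-2}\cE_{j-1}^{1-2/p}\big).
\]
Choose $\tau^{\mu+1}=\cE_{j-1}^{1-2/p}$ and use $|\nabla z|^2\le C\omega J$. This gives the second estimate in \eqref{cut}, with
\[
2\kappa=\Big(1-\frac2p\Big)\frac{\mu-1}{\mu+1}>0.
\]

\textit{Step 4: iteration.} Let $\eta$ be $\eta_j$ or $\tilde\eta_j$, and extend $u$ by zero to the half-plane $x_2\le1$. On almost every level curve of $\eta$, the maximum of $u$ is at most the integral of $|\nabla u|$ along the curve. By the maximum principle the same bound holds below the curve. The coarea formula therefore gives
\[
\sup_{x_2\le t_j}u\le\int_\Omega|\nabla\eta||\nabla u|\,dx .
\]
Let $\eta'$ be $\eta_{j+1}$ or $\tilde\eta_{j+1}$. Then $\eta'u$ vanishes on $\partial\Omega$, so $\int_\Omega\nabla(\eta'u)\wedge\nabla u^*\,dx=0$. Hence
\[
\cE_{j+1}\le\Big(\sup_{x_2\le t_j}u\Big)\int_\Omega|\nabla\eta'||\nabla u^*|\,dx .
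\]
Take $(\eta,\eta')=(\eta_j,\tilde\eta_{j+1})$ in case (I) and $(\eta,\eta')=(\tilde\eta_j,\eta_{j+1})$ in case (II). In both cases \eqref{cut} and $\cE_j\le\cE_{j-1}$ yield
\[
\cE_{j+1}\le C\,8^j\,\cE_{j-1}^{1+\kappa},
\]
with $C$ independent of $j$ and $\e$. If $\cE_0$ is small enough, this forces $\cE_j\to0$ (see \cite[Lemma 7.1]{Gi}). So for small $\e$ we have $J=0$ a.e. in $\Omega\cap\{x_2<0\}$. Hence $u$ is constant there, and therefore zero.

Case (I) proves the theorem for $p$. Case (II) proves it for $q$, with the matrix $A^*$ and the solutions $v_1,v_2$.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:layer}]
Rotate so that $A_0=A_0(x_2)$. For smooth coefficients, $y_0$ is of class $C^1$, it is smooth where $\nabla y_0\neq0$, and $W=|\nabla y_0|^{(p-2)/2}\nabla y_0$ belongs to $W^{1,2}_{loc}$ (see \cite{To,AS}).

Let $(b_1,b_2)=\partial_1T_0$. From
\[
c|\nabla y_0|^p\le\nabla y_0\wedge\nabla v_0\le C\big(|b_1||\nabla y_0|^{p-1}+|b_2||\nabla y_0|\big)
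\]
we get $|b_1|+|b_2|^{1/(p-1)}\approx|\nabla y_0|$. Where $\nabla y_0\ne0$, write $b_1=\rho\cos\varphi$ and $b_2=\rho^{p-1}\sin\varphi$ with $\rho>0$. Then $\rho\approx|\nabla y_0|$. Put $H=\rho^{p/2}e^{i\varphi}$ there, and $H=0$ elsewhere. Thus $H$ is a function of $x$ and $W$ that is positively homogeneous of degree one in $W$ and smooth for $W\ne0$. Hence $H\in C\cap W^{1,2}_{loc}$.

Differentiating the definition of $v_0$ in $x_1$ gives $\nabla b_2=RM\nabla b_1$, where $M$ is symmetric with eigenvalues comparable to $\rho^{p-2}$. So the vectors
\begin{align*}
X&=\rho^{-1}\nabla b_1=\cos\varphi\,\nabla\log\rho-\sin\varphi\,\nabla\varphi,\\
Y&=\rho^{1-p}\nabla b_2=(p-1)\sin\varphi\,\nabla\log\rho+\cos\varphi\,\nabla\varphi
\end{align*}
satisfy $|X|^2+|Y|^2\le C\,X\wedge Y$. It follows that $|\nabla\log\rho|^2+|\nabla\varphi|^2\le C\,\nabla\log\rho\wedge\nabla\varphi$. Therefore $H$ is quasiregular, with a constant that depends only on $p,\alpha,\beta$.

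Suppose that $H$ has a zero. Since $H\not\equiv0$, it has positive winding number on a small circle around that zero. The same is then true of $\partial_1T_0$, and of $T_0(\cdot+te_1)-T_0$ for small $t>0$. The last map must then vanish somewhere, which contradicts injectivity.

So $H$ has no zeros, and $\log|H|$ solves a linear uniformly elliptic equation in divergence form \cite[Chapter 14]{HKM}. Put $H_*=\sup_{\frac32B}|H|$. Local boundedness of quasiregular maps gives $H_*\le C\ell_0(2B)^{p/2}$, while $\sup_B|H|\ge c\,\ell_0(B)^{p/2}$. Harnack's inequality for $\log(H_*/|H|)$ now gives $|H|\ge cH_*$ on $B$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:snow}]
Take the isosceles triangle with base $[0,1]$ and legs $2^{\gamma-1}\in(1/2,1/\sqrt2)$. It contains two similar copies of itself based on its legs, and they meet only at the apex, at a positive angle. The two similarities generate a von Koch curve $\Gamma:[0,1]\to\mathbb C$ inside the triangle, with $|\Gamma(t)-\Gamma(t')|\approx|t-t'|^{1-\gamma}$. Extend it by $\Gamma(t+1)=\Gamma(t)+1$. Adjacent translates of the triangle also meet at a positive angle, so
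\[
|\Gamma(t)-\Gamma(t')|\approx\max\{|t-t'|^{1-\gamma},|t-t'|\}.
\]
In particular, $\Gamma$ is a quasisymmetric embedding of $\R$.

We extend $\Gamma$ by Ahlfors' method \cite[Chapter IV]{Ah}. Let $g$ map the upper half-plane conformally onto the domain above the curve, with $g(\zeta+1)=g(\zeta)+1$. It is obtained from a Riemann map in the variable $e^{2\pi i\zeta}$, so $g-\mathrm{id}$ is bounded and $g'\to1$ uniformly as $\operatorname{Im}\zeta\to\infty$. The map $h=g^{-1}\circ\Gamma$ is a quasisymmetric homeomorphism of $\R$, and $h-\mathrm{id}$ is periodic. Its Beurling--Ahlfors extension
\[
E(\xi)=\frac12\int_{-1}^1h(\xi_1+t\xi_2)\,dt+i\int_{-1}^1\sgn(t)\,h(\xi_1+t\xi_2)\,dt
\]
is a $C^1$ diffeomorphism of the half-plane that is bi-Lipschitz in the hyperbolic metric. By periodicity, $E-\mathrm{id}$ is bounded and $DE-I=O(1/\xi_2)$.

Put $\Theta_0=g\circ E$, and proceed in the same way in the lower half-plane. The result is a quasiconformal homeomorphism of the plane. By Koebe's theorem and quasisymmetry,
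\[
|D\Theta_0(\xi)e|\approx\frac{\operatorname{dist}(\Theta_0(\xi),\Gamma(\R))}{|\xi_2|}\approx\frac{|\Gamma(\xi_1+|\xi_2|)-\Gamma(\xi_1)|}{|\xi_2|}\approx\max\{|\xi_2|^{-\gamma},1\}.
\]
Take $\chi\in C_0^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. For large $b$, the map $\mathrm{id}+\chi(\xi_2/b)(\Theta_0-\mathrm{id})$ has derivative close to $I$ on $\{|\xi_2|\ge b/4\}$. It is thus a proper local homeomorphism of the plane, hence a homeomorphism. Conjugating it by the dilation with factor $b$ gives $\Theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rkc}]
We follow Kneser's argument, as in \cite{AN,AS}. By homogeneity, $w_\theta=y_1\cos\theta+y_2\sin\theta$ is a difference of two solutions. It is not constant, and the corresponding difference of stream functions is
\[
z_\theta=v_1\sgn(\cos\theta)|\cos\theta|^{p-1}+v_2\sgn(\sin\theta)|\sin\theta|^{p-1}.
\]
By Theorem~\ref{t:main}, $w_\theta+iz_\theta$ is holomorphic after a homeomorphic change of variables.

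Let $t\in w_\theta(\Omega)$. Each component of $\{w_\theta>t\}$ in $\overline\Omega$ meets $\partial\Omega$, by the maximum principle. Since $G$ is convex, $\partial\Omega\cap\{w_\theta>t\}$ is connected. As $\overline\Omega$ is a topological disc, $\Omega\cap\{w_\theta>t\}$ is connected. The same holds for $\Omega\cap\{w_\theta<t\}$.

By the Jordan curve theorem, the holomorphic function then has no critical point on $\{w_\theta=t\}$. So this level set consists of properly embedded lines in $\Omega$. There is only one, since two would cut $\Omega$ into three parts. Along it $z_\theta$ is strictly monotone. Thus $(w_\theta,z_\theta)$ is injective for every $\theta$.

Now suppose that $U(x)=U(x')$ with $x,x'\in\Omega$. The continuous function $\theta\mapsto z_\theta(x)-z_\theta(x')$ changes sign under $\theta\mapsto\theta+\pi$, so it has a zero. Hence $x=x'$. Finally, $U(\Omega)\subset G$ because no $w_\theta$ has an interior maximum, and $U(\Omega)\supset G$ by degree theory. So $U$ is a continuous bijection of $\overline\Omega$ onto $\overline G$.
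\end{proof}

\end{document}
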